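# The Cost of Modular Backdoor Elimination in Default Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a default theory of size $n$ with a strong backdoor of size $k$ becomes when it is rewritten as a single theory that needs no backdoor. The rewriting must be modular: whenever default rules over literals are added, it must preserve the consistent extensions one-to-one, together with their literals. For Horn, Krom, monotone and positive-unit backdoors, we construct such a Horn theory of size $2^{k/2}n^{O(1)}$, and we prove that the base $\sqrt2$ is optimal. If the output may use only unit clauses, the optimal base is $2$. For Krom backdoors and Krom output, it lies between $2^{2/3}$ and $2^{12/13}$. The lower bounds concern modular rewritings and use no complexity assumption.

## 1 Introduction

Non-monotonic logics describe conclusions that may be withdrawn when more is learnt. In Reiter's default logic [18], such conclusions are drawn by default rules, and the resulting sets of beliefs are called stable extensions. Deciding whether a propositional default theory has a consistent stable extension is $\Sigma_2^p$-complete [9].

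Parameterised complexity tries to confine this hardness to a small part of the input. One candidate for that part is a backdoor [24], a set of variables whose removal leaves an instance of a simpler class. Fichte, Meier and Schindler [6] defined strong backdoors for default logic. Their evaluation procedure visits $3^k$ reducts for a backdoor of size $k$, and they place evaluation in para-NP for the target classes Horn and Krom.

Extension existence is NP-complete for both classes [6, 19]. Membership in para-NP therefore means that a backdoor can be traded for size: a theory of size $n$ can be turned into a Horn or Krom theory of size $f(k)n^{O(1)}$ with the same answer. We study how small $f$ can be when the new theory must also be usable in place of the old one inside a larger rule base. One might expect to pay once for each of the $2^k$ assignments to the backdoor. Both classes allow less, and they allow different amounts.

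**Related Work.** Backdoors give SAT encodings of size $2^kn^{O(1)}$ for disjunctive answer set programming [7] and abduction [15]. Lampis [12] relates the base $2$ for Horn backdoors in SAT to circuit satisfiability. Modular and bijective translations between non-monotonic logics were studied by Janhunen [11], and bijective ones between default logics by Liberatore [13]. Our notion of replacement follows this line. We know of no earlier elimination of default logic backdoors with a base below $2$, and of no earlier unconditional lower bound on the base.

Bessiere et al. [3] used monotone circuits to bound the size of encodings. Our hard function is the dual of the clique function, for which Razborov [17] and Alon and Boppana [1] proved nearly tight monotone bounds at fixed clique size. Converting a default theory into a circuit loses polynomial factors, and these would change the base. We therefore prove a bound for cyclic derivations directly. It combines their approximation method with a descent in the style of lifting theorems [16, 8].

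**Contribution.** Table 1 summarises our main results. All lower bounds hold already for positive-unit backdoors. The bases for Horn and unit output are exact. For Krom output a gap remains, but the base lies strictly between the other two.

| backdoor class | output class | size that suffices | optimal base |
|---|---|---|---|
| Horn, Krom, monotone, positive-unit | Horn | $2^{k/2}n^{O(1)}$ | $\sqrt2$ |
| Krom, positive-unit | Krom | $2^{12k/13}n^{O(1)}$ | in $[2^{2/3},2^{12/13}]$ |
| Horn, Krom, monotone, positive-unit | unit | $2^{k}n^{O(1)}$ | $2$ |

*Table 1: The size of replacements in the sense of Definition 2.*

We also show that an algorithm which eliminates Horn backdoors in time $c^kn^{O(1)}$ with $c<\sqrt2$, modular or not, would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

## 2 Preliminaries

We write $[q]=\{0,\dots,q-1\}$, and $\log$ has base $2$.

**Propositional Logic.** Formulas in theories are in conjunctive normal form. The empty conjunction is $\top$, and the empty clause is $\bot$. We use five classes, each defined by a condition on all clauses:

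- HORN: at most one positive literal;
- KROM: at most two literals;
- MONOTONE: no negative literal;
- UNIT: at most one literal;
- POSITIVE-UNIT: at most one literal, and no negative literal.

A clause is *definite* if it has exactly one positive literal. A *program* is a set of definite clauses, written as rules $b_1\wedge\dots\wedge b_j\to a$. It *derives* an atom from a set $X$ of atoms if forward chaining does. This is equivalent to entailment.

The *implication graph* of a Krom formula has the literals as vertices. A clause $\{\ell,\ell'\}$, possibly with $\ell=\ell'$, contributes the edges $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$. Paths may have length zero.

**Proposition 1** (see [2]). *Let $\varphi$ be a Krom formula.*

1. *It is unsatisfiable if and only if it contains $\bot$ or, for some $x$, there are paths from $x$ to $\neg x$ and back.*
2. *If it is satisfiable, then $\varphi\models\ell\vee\ell'$ if and only if there is a path from $\neg\ell$ to $\ell'$, from $\neg\ell$ to $\ell$, or from $\neg\ell'$ to $\ell'$.*

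For the second part, suppose none of the three paths exists. By contraposition, the literals reachable from $\neg\ell$ and $\neg\ell'$ contain no complementary pair. Make them true and assign the other variables according to a model of $\varphi$.

### 2.1 Default Logic

A *default* $\frac{\alpha:\beta}{\gamma}$ has prerequisite $\alpha$, justification $\beta$ and conclusion $\gamma$. A *theory* $T=\langle W,D\rangle$ consists of finite sets of formulas and defaults. It is an $\mathcal F$-theory if all its formulas lie in $\mathcal F$. Its size $\|T\|$ counts defaults, clauses and occurrences of literals.

Let $\mathrm{Th}$ denote deductive closure. For a set $J$ of defaults, $\mathrm{Cl}(W,J)$ is the least deductively closed set that contains $W$ and contains the conclusion of a default in $J$ whenever it contains its prerequisite. A set $E$ *enables* $\frac{\alpha:\beta}{\gamma}$ if $\neg\beta\notin E$. It is a *stable extension* if $E=\mathrm{Cl}(W,J)$, where $J\subseteq D$ is the set of defaults it enables [18]. We write $\mathrm{SE}(T)$ for the set of consistent stable extensions.

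## 3 Strong Backdoors and Replacements

In the reducts of [6], each backdoor variable is set to true, set to false, or deleted from all clauses. A strong backdoor must send all these reducts into the target class. Our classes are defined clause by clause, so it suffices to consider the reduct that deletes every backdoor variable.

**Definition 1** ([6]). A set $B\subseteq\mathrm{Vars}(T)$ is a *strong $\mathcal F$-backdoor* of $T$ if deleting all literals over $B$ from all clauses leaves an $\mathcal F$-theory.

The reducts cannot be treated separately.

**Example 1.** Let $W=\emptyset$, $D=\{\frac{\top:x}{a},\frac{\top:\neg x}{b}\}$ and $B=\{x\}$. The only extension is $\mathrm{Th}(a,b)$. In each of the three reducts, at least one justification becomes $\bot$, so no reduct applies both defaults. Thus the inclusion in Lemma 4 of the arXiv version of [6] fails here. We do not use that lemma.

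A *context* is a finite set $\Delta$ of defaults in which each prerequisite is a conjunction of literals, each justification is a literal or $\top$, and each conclusion is a literal. Put $T+\Delta=\langle W,D\cup\Delta\rangle$. A context sees whether a variable is true, false or undetermined, which are the three cases behind the reducts of [6].

**Definition 2.** A theory $T'$ is a *replacement* of $T$ if the following holds for every context $\Delta$ that avoids $\mathrm{Vars}(T')\setminus\mathrm{Vars}(T)$. There is a bijection between $\mathrm{SE}(T+\Delta)$ and $\mathrm{SE}(T'+\Delta)$ under which corresponding extensions contain the same literals over $\mathrm{Vars}(T)\cup\mathrm{Vars}(\Delta)$. We call these literals *visible*.

We build replacements from the following components.

**Definition 3.** A *tester* has a set $S$ of input atoms, an output atom $o$, and further *private* variables. It is a set $Q$ of defaults with justification $\top$ such that

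- each prerequisite is an input atom or a formula over the private variables, and
- each conclusion is $o$ or a definite clause over the private variables.

It *accepts* $X\subseteq S$ if $o\in\mathrm{Cl}(X,Q)$.

Let $T=\langle W,D\rangle$ have size $n$ and defaults $\delta_i=\frac{\alpha_i:\beta_i}{\gamma_i}$. We assume that $T$ contains a variable, since otherwise it already lies in all five classes. Let $S$ consist of a fresh atom $y_i$ for each $\delta_i$ and a fresh atom $p_\ell$ for each literal $\ell$ over $\mathrm{Vars}(T)$. For $X\subseteq S$, put
$$\Phi(X)=W\cup\{\gamma_i: y_i\in X\}\cup\{\ell:p_\ell\in X\}.$$
A tester *for* $\psi$ accepts exactly those $X$ for which $\Phi(X)\cup\{\psi\}$ is unsatisfiable. The $O(n)$ *tests* of $T$ are:

- $\psi=\neg C$, written as unit clauses, for each clause $C$ of a prerequisite, with output $a_C$;
- $\psi=\beta_i$, with output $b_i$;
- $\psi=\neg\ell$ for each literal $\ell$ over $\mathrm{Vars}(T)$, with output $o_\ell$.

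**Lemma 1.** *Let $\mathcal F'\in\{\mathrm{HORN},\mathrm{KROM},\mathrm{UNIT}\}$. If every test of $T$ has an $\mathcal F'$-tester of size at most $M$, then $T$ has an $\mathcal F'$-replacement of size $O(nM)$.*

*Proof.* Let $T'$ have an empty knowledge base. Its defaults are those of the testers, with disjoint private variables, together with
$$\delta_i'=\frac{\bigwedge_{C\in\alpha_i}a_C:\neg b_i}{y_i},\qquad \frac{\ell:\top}{p_\ell},\qquad \frac{o_\ell:\top}{\ell}.$$

Fix a context $\Delta$, and regard $D$ and $\Delta$ as disjoint. For $J\subseteq D\cup\Delta$, let $E_J=\mathrm{Cl}(W,J)$. Let $E'_J$ be the closure of $\emptyset$ under $J\cap\Delta$, the $\delta_i'$ with $\delta_i\in J$, and all defaults of $T'$ with justification $\top$.

We claim that $E_J$ is consistent if and only if $E'_J$ is. In that case, we claim further that they have the same visible literals, and that $\neg\beta_i\in E_J$ if and only if $b_i\in E_J'$.

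Split the variables into blocks: the visible variables, each input or output atom on its own, and the private variables of each tester. Every conclusion of $T'+\Delta$ lies in one block. Conclusions outside the visible block are definite, and hence jointly satisfiable. A consistent set of conclusions entails a formula over one block exactly when its members in that block do.

Suppose that $E_J$ is consistent. Let $\Lambda$ be its set of visible literals, and put
$$X=\{y_i:\delta_i\in J,\ \alpha_i\in E_J\}\cup\{p_\ell\in S:\ell\in\Lambda\}.$$
Then $\Phi(X)\subseteq E_J$. Take the deductive closure of $\Lambda$, $X$ and everything the testers derive from $X$. It is consistent, and it is closed under the defaults defining $E'_J$ because $\Phi(X)\subseteq E_J$. Hence $E_J'$ is consistent, its visible literals lie in $\Lambda$, and its atoms from $S$ lie in $X$.

Suppose that $E'_J$ is consistent, with visible literals $\Lambda'$ and with $X'=E'_J\cap S$. An output atom lies in $E'_J$ exactly when its tester accepts $X'$. The set $\Phi(X')$ is satisfiable, since otherwise all $o_\ell$, and thus complementary literals, would be derived. Every literal of $\Lambda'$ either lies in $\Phi(X')$ or has its variable outside $T$.

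Therefore $F=\mathrm{Th}(\Phi(X')\cup\Lambda')$ is consistent and has the same consequences over $\mathrm{Vars}(T)$ as $\Phi(X')$. The defaults for $o_\ell$ show that its visible literals are exactly $\Lambda'$. The defaults $\delta_i'$ and those of $J\cap\Delta$ show that it is closed under $J$. So $E_J\subseteq F$, and $E_J$ is consistent. The first direction now gives $X'\subseteq X$ and $\Lambda'\subseteq\Lambda$, whence $F=E_J$. This proves the claim.

The members of $\mathrm{SE}(T+\Delta)$ correspond bijectively to the sets $J$ for which $E_J$ is consistent and enables exactly $J$. The same holds for $T'+\Delta$ and $E'_J$, with $\delta_i'$ in place of $\delta_i$; the other defaults of $T'$ are enabled by every consistent extension. By the claim, both conditions select the same sets $J$. ∎

## 4 Backdoor Elimination

Let $B$ be a strong backdoor of $T$ with $|B|=k$, and fix a test $\psi$. For each literal $\ell$ over $B$, introduce an atom $\bar\ell$ meaning that $\ell$ is false. For an assignment $\theta$ to some of $B$, let $\bar\theta=\{\bar\ell:\theta(\ell)=0\}$. An assignment $\theta$ to $B$ is *refuted by $X$* if it extends to no model of $\Phi(X)\cup\{\psi\}$. A tester must accept exactly when all $2^k$ assignments are refuted.

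A *network* is a directed graph with a source and a sink whose edges are labelled by $\top$ or by atoms. It accepts a set of atoms if some source–sink path carries only $\top$ and labels from this set.

**Lemma 2.**

1. *If $B$ is a HORN-, MONOTONE- or POSITIVE-UNIT-backdoor, there is a program $\Pi_0$ of size $O(n)$ that derives an atom $f$ from $X\cup\bar\theta$ exactly when $X$ refutes $\theta$. No atom of $S$ and no $\bar\ell$ is the head of a rule.*
2. *If $B$ is a KROM-backdoor, there is a network of size $O(n^2)$ that accepts $X\cup\bar\theta$ exactly when $X$ refutes $\theta$. Consequently there is also such a program, of size $O(n^2)$.*

*Proof.* Each clause that can occur in $\Phi(X)\cup\{\psi\}$ has a selector in $S\cup\{\top\}$. Call the clause *active* if its selector holds and all its literals over $B$ are false. Then $\theta$ is refuted exactly when the active clauses, with their literals over $B$ deleted, are unsatisfiable.

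In the first case these shortened clauses are Horn, after negating all variables outside $B$ if the class is MONOTONE. Write each as a rule, with head $f$ if it has no positive literal. Add the conditions for being active to its body.

In the second case, replace each edge of the implication graph by a path that lists the conditions for its clause to be active. For each variable $x$, put two copies in series, one traversed from $x$ to $\neg x$ and one from $\neg x$ to $x$. Put these in parallel, together with one such path for each clause that becomes empty. Proposition 1 gives correctness. Reachability is expressed by one rule per edge and a fact for the source. ∎

The next construction splits the backdoor into halves, as in the split-and-list method [22]. One half is enumerated by copies of the program. The other is enumerated by the clauses of a single prerequisite.

**Theorem 1.** *Let $T$ have size $n$ and a strong HORN-, KROM-, MONOTONE- or POSITIVE-UNIT-backdoor of size $k$. Then $T$ has a Horn replacement of size $O(2^{k/2}n^3)$ and a unit replacement of size $O(2^kn^3)$. Except for Krom backdoors, $n^3$ can be replaced by $n^2$.*

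*Proof.* By Lemma 1 it suffices to construct testers. Each tester first copies every input atom to a private atom by one default.

Split $B$ into $B_1$ and $B_2$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. For each assignment $\eta$ to $B_2$, take a copy of $\Pi_0$ together with the facts $\bar\eta$, and call its goal $f^\eta$. The copies share the copied inputs and the atoms $\bar\ell$ over $B_1$. All their other atoms are distinct. Add the rule $\bigwedge_\eta f^\eta\to z$. Assert each of these definite clauses $C$ by a default $\frac{\top:\top}{C}$, and add
$$\frac{\bigwedge_{\theta\colon B_1\to\{0,1\}}\big(\bigwedge\bar\theta\to z\big):\top}{o}.$$
The clause for $\theta$ is entailed exactly when forward chaining from $\bar\theta$ reaches every $f^\eta$. This happens exactly when $X$ refutes $\theta\cup\eta$ for all $\eta$. We have obtained a Horn tester of size $O(2^{k/2}(\|\Pi_0\|+n))$.

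For a unit tester, take one copy of $\Pi_0$ with the facts $\bar\theta$ for each assignment $\theta$ to $B$. Write every rule as a default with its body as prerequisite and its head as conclusion. Conclude $o$ from the conjunction of all goals. ∎

A Krom theory cannot assert the clause $\bigwedge_\eta f^\eta\to z$. Instead, we let each clause of a prerequisite force a long path that checks many assignments in succession. The graph is a version of Hesse's alternation product [10, 14]. Related graphs were used for conditional hardness of reachability diameter by Tierno and Yang [20].

**Theorem 2.** *Every theory of size $n$ with a strong KROM-backdoor of size $k$ has a Krom replacement of size $2^{12k/13}n^{O(1)}$.*

*Proof.* Let $G$ be the network of Lemma 2, with $M$ vertices. Add a loop labelled $\top$ at the sink, so that acceptance is witnessed by a walk of exactly $M$ edges. Put
$$q=2^{\lceil k/13\rceil},\qquad K=[q^2]\times[q^3],\qquad u(c)=(c,c^2),$$
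$$K^+=\{(x,y)\in\mathbb Z^2:|x|\le(M+1)q^2,\ |y|\le(M+1)q^3\}.$$
Pad $B$ to $13\log q$ variables. Identify its assignments with the binary encodings of tuples $(t,p_1,v_1,p_2,v_2)$, where $t,v_1,v_2\in[q]$ and $p_1,p_2\in K$. The variables encoding $(t,p_1,v_1)$ form group 1, and the others form group 2.

*The graph.* There are boundary vertices $(t,r_1,r_2)$ for $0\le t\le q$. There are inner vertices $(t,i,w,r_1,r_2)$ for $t\in[q]$, $0\le i\le M$ and $w$ a vertex or an edge of $G$. In both, $r_1,r_2\in K^+$. We add the following edges whenever both ends exist.

1. From $(t,r_1,r_2)$ to $(t,0,w,r_1,r_2)$, where $w$ is the source if $r_1,r_2\in K$, and the sink otherwise.
2. From $(t,M,\mathrm{sink},r_1,r_2)$ to $(t+1,r_1,r_2)$.
3. For every edge $e=ww'$ of $G$, every $i\in[M]$ and every $c\in[q]$, a first and a second *half-step*:
$$(t,i,w,r_1,r_2)\to(t,i,e,r_1+u(c),r_2),$$
$$(t,i,e,r_1,r_2)\to(t,i+1,w',r_1,r_2+u(c)).$$

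Half-step $j$ *reads* the values $t$, $p_j=r_j-i\,u(c)$ and $v_j=c$. If $e$ has label $\bar\ell$ with $\ell$ in group $j$, we keep this half-step only if $p_j\in K$ and the values read make $\ell$ false. If $e$ has a label in $S$, both half-steps inherit it. All other edges have label $\top$.

For all $a_1,a_2\in K^+$ and $v_1,v_2\in[q]$, form the pair
$$(0,a_1,a_2),\qquad\big(q,\ a_1+qM\,u(v_1),\ a_2+qM\,u(v_2)\big),$$
provided the second vertex exists.

*Correctness.* Consider a path joining this pair. Let $c_1,\dots,c_{qM}$ be the values used in its half-steps of type $j$. Then $\sum c_i=qMv_j$ and $\sum c_i^2=qMv_j^2$, so $\sum(c_i-v_j)^2=0$. Thus every $c_i$ equals $v_j$. The path therefore meets boundary $t$ at the points $p_j=a_j+tM\,u(v_j)$, and until the next boundary all half-steps read the same tuple $(t,p_1,v_1,p_2,v_2)$. Conversely, these constant choices stay inside the box $K^+$.

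It follows that the pair is joined by a path with labels in $X\cup\{\top\}$ exactly when $X$ refutes $(t,p_1,v_1,p_2,v_2)$ for every $t\in[q]$ with $p_1,p_2\in K$. For the other $t$, the path uses the loop at the sink. Every assignment occurs for some pair, namely the one with $a_j=p_j-tM\,u(v_j)$. Hence all pairs are joined if and only if all assignments are refuted.

*The tester.* Use the vertices as private variables. An edge $xy$ with label $\sigma$ becomes $\frac{\sigma:\top}{x\to y}$. One further default concludes $o$ from the conjunction of the clauses $x\to y$ over all pairs $(x,y)$. A set of implications between atoms entails $x\to y$ exactly when $y$ is reachable from $x$, so the tester is correct.

As $|K^+|=O(M^2q^5)$, there are $q^{12}n^{O(1)}$ edges and $q^{12}n^{O(1)}$ pairs. Lemma 1 completes the proof. ∎

## 5 Lower Bounds

We first extract a monotone derivation system from any replacement. We then bound the cost of its derivations from above for each output class, and from below for all classes at once.

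### 5.1 A Hard Family

Fix $s\ge5$. In this section, constants in $O(\cdot)$ may depend on $s$. Let $\nu=2^\lambda$ be large, and let $V$ be the disjoint union of $s$ parts with $\nu$ vertices each. A *transversal* contains one vertex from each part. We identify the transversals with the assignments to a set $B$ of $k=s\lambda$ variables, using $\lambda$ variables per part.

For each pair $e$ of vertices from different parts, let $x_e$ be an atom. Let $C_e$ be the clause of $2\lambda$ literals that is falsified exactly by the transversals containing $e$. Write $I$ for the set of all $x_e$, and define
$$T_{s,\nu}=\Big\langle\emptyset,\ \Big\{\frac{x_e:\top}{C_e\vee g}: x_e\in I\Big\}\Big\rangle.$$
This theory has size $O(\lambda\nu^2)$, and $B$ is a strong POSITIVE-UNIT-backdoor.

Call $X\subseteq I$ *covering* if every transversal contains some $e$ with $x_e\in X$. Equivalently, the clauses $C_e\vee g$ with $x_e\in X$ entail $g$. For a transversal $\tau$, the set $X_\tau=\{x_e:e\not\subseteq\tau\}$ is not covering. For a *colouring* $\chi\colon V\to[s-1]$, the set $X_\chi=\{x_e:e\text{ is monochromatic}\}$ is covering by the pigeonhole principle.

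The next proof uses a form of saturation [4].

**Lemma 3.** *Let $T'=\langle W',D'\rangle$ be a replacement of $T=T_{s,\nu}$. There is a set $D^*\subseteq D'$ such that, for all $X\subseteq I$, the set $L(X)=\mathrm{Cl}(W'\cup X,D^*)$ is consistent, and contains $g$ exactly when $X$ is covering.*

*Proof.* Consider the contexts
$$\Delta_X=\Big\{\frac{\top:\top}{x}:x\in X\Big\}\cup\Big\{\frac{g:\top}{x}:x\in I\Big\}.$$
The theory $T+\Delta_X$ has exactly one consistent extension. If $X$ is covering, it contains $I\cup\{g\}$. Otherwise it does not contain $g$. In particular, $T'+\Delta_I$ has exactly one consistent extension $E^*$, and $I\cup\{g\}\subseteq E^*$.

Let $D^*$ be the set of defaults in $D'$ enabled by $E^*$. Then $L(X)\subseteq L(I)=E^*$, so $L(X)$ is consistent. The set $\mathrm{Cl}(W',D^*\cup\Delta_X)$ equals $E^*$ if $g\in L(X)$, and equals $L(X)\ne E^*$ otherwise. Thus
$$g\in L(X)\iff E^*\in\mathrm{SE}(T'+\Delta_X).$$

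If the right side holds, then $X$ is covering by Definition 2. Conversely, let $X$ be covering. Then $T'+\Delta_X$ has a consistent extension $E\supseteq I$. Adding defaults whose conclusions lie in $E$ keeps $E$ an extension. So $E\in\mathrm{SE}(T'+\Delta_I)$, and $E=E^*$. ∎

### 5.2 Programs and Plans

From now on, programs have at most two atoms in each body. They have the *inputs* $I\cup\{\top\}$, which are never heads, and a goal atom. The atom $\top$ is always available. A program is *sound* if it derives its goal from no $X_\tau$.

**Definition 4.** A *plan* selects some non-input atoms, including the goal, as *stored* atoms, and gives each a depth $d(a)\ge1$. Its *cost* is $\sum_a2^{d(a)}$. The plan *succeeds on* $X\subseteq I$ if there is a sequence of stored atoms, ending in the goal, in which each atom $a$ has a derivation tree of depth at most $d(a)$. The leaves of this tree must lie in $X\cup\{\top\}$ or occur earlier in the sequence.

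Atoms that are not stored may occur inside the trees and do not contribute to the cost. This is what separates Krom from Horn.

**Lemma 4.** *Let $T'$ be a unit, Krom or Horn replacement of $T_{s,\nu}$, and let $N=\|T'\|+|I|+1$. There is a sound program of size $O(N^3)$ with a plan that succeeds on $X_\chi$ for at least half of all colourings $\chi$. Its cost is $O(N)$, $O(N^{3/2}\log N)$ or $O(N^2)$, respectively.*

*Proof.* We simulate the closure $L(X)$ of Lemma 3. A clause is *assertable* if it occurs in $W'$, in a conclusion of $D^*$, or is a unit clause from $I$. It gets an atom $\langle C\rangle$. A clause is a *query* if it occurs in a prerequisite of $D^*$ or equals $\{g\}$. It gets an atom $\langle?C\rangle$. The goal is $\langle?\{g\}\rangle$.

The *basic rules* derive $\langle C\rangle$ from $\top$ for the clauses of $W'$, and $\langle\{x\}\rangle$ from $x$ for $x\in I$. For each default in $D^*$, they derive an auxiliary atom from the query atoms of its prerequisite, and from that atom the atoms of its conclusion. After long bodies are split, these rules have $O(N)$ atoms, which we call *basic*.

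In each case below, we add rules that derive $\langle?C\rangle$ only if the asserted clauses entail $C$, and always do so when those clauses are satisfiable and entail $C$. Since $L(X)$ is consistent, the program then derives its goal exactly when $X$ is covering.

*Unit.* Add $\langle C\rangle\to\langle?C\rangle$ whenever both atoms exist. Store all non-input atoms with depth 1.

*Horn.* For each query $C$, add a separate copy of forward chaining. It starts from the variables that occur negatively in $C$, and may use a clause $C'$ once $\langle C'\rangle$ is derived. It derives $\langle?C\rangle$ on reaching the positive literal of $C$ or violating a clause without a positive literal. Each copy has size $O(N)$. Store all non-input atoms with depth 1.

*Krom.* Introduce an atom $(u,v)$ for every two of the at most $2N$ literals. Add the rules $\top\to(u,u)$ and $(u,w)\wedge(w,v)\to(u,v)$. Add $\langle C\rangle\to(u,v)$ for the implication edges $uv$ of $C$. For each nonempty query $C$, add $(u,v)\to\langle?C\rangle$ for the three pairs in Proposition 1(2).

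Following Ullman and Yannakakis [21], sample $\lceil2\sqrt N\ln(2N)\rceil$ literals independently and uniformly, and call them *hubs*. Store

- the query atoms with depth $\lceil\log\sqrt N\rceil+2$,
- the other non-input basic atoms with depth 1, and
- all $(h,u)$ and $(u,h)$, where $h$ is a hub, with depth 2.

The cost is $O(N^{3/2}\log N)$.

For each $\chi$, fix an order in which the basic atoms are derived from $X_\chi$. For each derived query, fix a simple path that witnesses it using earlier assertions. These choices do not depend on the hubs. If the path has at most $\sqrt N$ edges, a balanced tree derives the query within its depth. If it passes through a hub $h$, first derive the atoms $(h,u)$ forwards and $(u,h)$ backwards along the path. The query then has a tree of depth 2.

A path with more than $\sqrt N$ edges misses all hubs with probability at most $1/(2N)$. There are at most $N$ queries, so the plan succeeds on $X_\chi$ with probability at least $1/2$. Some choice of hubs therefore works for at least half of the colourings. ∎

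### 5.3 The Cost of a Plan

Fix a sound program of size $\nu^{O(1)}$. A *partial set* is a proper subset of a transversal. A *pattern* is a map from a partial set to $[s-1]$, and a colouring *shows* the pattern if it extends it. The *mass* of a set of colourings is its probability under the uniform distribution.

Choose $U=\nu^{O(1)}$ larger than the numbers of rules, atoms and patterns. Put
$$\varepsilon=U^{-4},\qquad r=s^s(\lambda^3+2),\qquad h=s!\,(sr)^s.$$
For large $\nu$ we have $\varepsilon\ge2^{-\lambda^3}$.

**Lemma 5.** *Let $A$ have mass at least $2^{-\lambda^3}$, and let all its colourings show the same injective pattern on a partial set $\pi$. There is a set $H$ of at most $sr$ vertices with the following property. For every partial set $\pi'$ with $(\pi'\setminus\pi)\cap H=\emptyset$, some injective pattern on $\pi'$ is shown by at least a fraction $1/(2r)$ of $A$.*

*Proof.* Call a pattern *rare* if less than a fraction $1/(2r)$ of $A$ shows it. Take a maximal family of rare patterns with disjoint domains. If it had $r$ members, more than half of $A$ would show none of these $r$. By independence, however, such colourings have mass at most $(1-s^{-s})^r<2^{-\lambda^3-1}$. So the family has fewer than $r$ members.

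Let $H$ be the union of their domains. No pattern whose domain avoids $H$ is rare. Since $|\pi'|\le s-1$, the fixed colours on $\pi'\cap\pi$ extend to an injective pattern on $\pi'$. Its restriction to $\pi'\setminus\pi$ is not rare. ∎

Call $A$ *regular* if, for every pattern, the members of $A$ that show it have mass $0$ or mass at least $\varepsilon$. Let $\mathrm{Col}(A)$ be the family of partial sets on which no member of $A$ is injective. This family is upward closed among partial sets, and it shrinks as $A$ grows.

**Lemma 6.**

1. *Every set $A$ of colourings has a largest regular subset $A^\circ$. The map $A\mapsto A^\circ$ is monotone, and $A\setminus A^\circ$ has mass at most $U\varepsilon$.*
2. *If $A$ is regular, then $\mathrm{Col}(A)$ has at most $h$ minimal members.*
3. *Along an increasing sequence of regular sets that starts with $\emptyset$, the family $\mathrm{Col}$ changes at most $(h+1)^s$ times.*

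*Proof.* (1) Unions of regular sets are regular, which gives existence and monotonicity. As long as some pattern has positive mass below $\varepsilon$, delete the colourings that show it. Each pattern is used at most once, and the result is regular.

(2) By the sunflower lemma [5], more than $s!\,(sr)^s$ sets of size at most $s$ include $sr+1$ sets whose pairwise intersections all equal one set $\pi$. Suppose this occurs among the minimal members. Then $\pi\notin\mathrm{Col}(A)$. By regularity, some injective pattern on $\pi$ is shown by a subset of $A$ of mass at least $\varepsilon$. Apply Lemma 5 to this subset. One of the $sr+1$ sets avoids $H$ outside $\pi$, so a member of $A$ is injective on it. This is a contradiction.

(3) Consider the sum of $(h+1)^{s-|\pi|}$ over the minimal members $\pi$. Initially it is $(h+1)^s$. At each change, some minimal member leaves the family. Let $j$ be the least size of one that does. Every newly minimal member properly contains one that left, and so has size above $j$. There are at most $h$ of them. Hence the sum, a nonnegative integer, strictly decreases. ∎

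**Lemma 7.** *A plan that succeeds on $X_\chi$ for at least half of the colourings has cost at least $\nu^s/\lambda^{O(1)}$.*

*Proof.* Let $\kappa$ be the cost. We may assume $\kappa\le\nu^s$, so all depths are at most $s\lambda$.

For an atom $b$, let $\mathrm{Miss}(b)$ be the set of transversals $\tau$ such that $b$ is not derivable from $X_\tau$. For a rule $b_1\wedge b_2\to b$, possibly with $b_1=b_2$, we have
$$\mathrm{Miss}(b)\subseteq\mathrm{Miss}(b_1)\cup\mathrm{Miss}(b_2).\tag{1}$$

*Approximating the derivations.* Let $m$ be the number of stored atoms. We define sets $A_b^t$ of colourings for inputs and stored atoms $b$ and for $0\le t\le m$. The set $A^t_\top$ contains all colourings, and $A^t_{x_e}$ contains those that make $e$ monochromatic. A derivation tree is *$t$-valid* for $\chi$ if every leaf $b$ is an input or a stored atom with $\chi\in A_b^t$. For stored $a$, put $A^0_a=\emptyset$ and
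$$A_a^{t+1}=\{\chi: a\text{ has a tree of depth at most }d(a)\text{ that is }t\text{-valid for }\chi\}^\circ.$$

These sets are regular, and they increase with $t$ by induction. In total, the operations $\circ$ discard mass at most $m^2U\varepsilon<1/2$. So the plan succeeds on $X_\chi$ for some colouring $\chi$ that is never discarded. Take a successful sequence $a_1,a_2,\dots$ for it, without repetitions. By induction, $\chi\in A^i_{a_i}$. Hence $A^m_{\mathrm{goal}}\ne\emptyset$.

*Charging the transversals.* Call $\tau$ *exceptional at* $(b,t)$ if $\tau\in\mathrm{Miss}(b)$ and $\tau$ contains no member of $\mathrm{Col}(A^t_b)$. Nothing is exceptional at an input: $\mathrm{Miss}(\top)$ is empty, and every member of $\mathrm{Miss}(x_e)$ contains $e\in\mathrm{Col}(A^t_{x_e})$. Nothing is exceptional at time $0$, because $\emptyset\in\mathrm{Col}(\emptyset)$.

By soundness, every transversal lies in $\mathrm{Miss}(\mathrm{goal})$. The family $\mathrm{Col}(A^m_{\mathrm{goal}})$ has at most $h$ minimal members, all nonempty. So at least $\nu^s-h\nu^{s-1}$ transversals are exceptional somewhere.

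Charge each of them to a pair $(a,t)$ at which it is exceptional, with $t$ least possible. If $(a,t)$ is charged, then $\mathrm{Col}(A^t_a)\ne\mathrm{Col}(A_a^{t-1})$. By Lemma 6, each $a$ is charged at no more than $(h+1)^s$ times $t$.

Put $R=2sr(s\lambda+1)$. We claim that at most $2^{d(a)+1}R^s$ transversals are charged to $(a,t)$. This gives
$$\nu^s-h\nu^{s-1}\le2(h+1)^sR^s\kappa,$$
which proves the lemma, since $h$ and $R$ are polynomial in $\lambda$.

*Proof of the claim.* Suppose that more are charged. We descend from $a$ and maintain an atom $b$, a depth $j$, a partial set $\pi$, a set $A$ of colourings, and a family $J$ of transversals charged to $(a,t)$. They satisfy:

- (i) for every $\chi\in A$, the atom $b$ has a $(t-1)$-valid tree of depth at most $j$;
- (ii) all members of $A$ show the same injective pattern on $\pi$;
- (iii) $J\subseteq\mathrm{Miss}(b)$, and every member of $J$ contains $\pi$;
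- (iv) each vertex outside $\pi$ lies in at most a fraction $1/R$ of $J$.

To *concentrate* means to restore (iv) as follows. While some vertex violates it, add that vertex to $\pi$ and keep only the transversals containing it. We check below that $|J|>1$ throughout, so that $\pi$ remains partial, and that $A$ always has mass at least $2^{-\lambda^3}$.

Start with $b=a$, $j=d(a)$, $\pi=\emptyset$ and all transversals charged to $(a,t)$, and concentrate. These transversals are exceptional, so $\pi\notin\mathrm{Col}(A^t_a)$. By regularity, a set $A\subseteq A^t_a$ of mass at least $\varepsilon$ satisfies (ii). It also satisfies (i).

In each step, choose a tree as in (i) for every $\chi\in A$. Its root is either a leaf or the head of a particular rule. Restrict $A$ to the most frequent of these at most $U$ possibilities. Obtain $H$ from Lemma 5, and delete from $J$ the transversals that meet $H\setminus\pi$. By (iv), this deletes at most a fraction $sr/R$. There are two cases.

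- *The root is a leaf.* Then $A\subseteq A_b^{t-1}$. Take any remaining $\tau\in J$. It is not exceptional at time $t-1$, so it contains some $\pi'\in\mathrm{Col}(A_b^{t-1})$. But Lemma 5 gives a member of $A$ that is injective on $\pi'$. This is a contradiction.
- *The root uses the rule $b_1\wedge b_2\to b$.* By (1), at least half of $J$ lies in $\mathrm{Miss}(b_i)$ for some $i$. Keep that part, replace $b$ by $b_i$, decrease $j$ by one, and concentrate. The vertices added to $\pi$ avoid $H$. By Lemma 5, we can restore (ii) while keeping a fraction $1/(2r)$ of $A$.

The first case occurs within $d(a)+1$ steps.

It remains to check the two size conditions. Concentration adds at most $s$ vertices in total, and so divides $|J|$ by at most $R^s$. The choices of $b_i$ divide it by at most $2^{d(a)}$. The deletions multiply it by at least $(1-sr/R)^{s\lambda+1}\ge1/2$. Thus $|J|>1$ throughout. The mass of $A$ stays at least $\varepsilon(2rU)^{-(s\lambda+1)}=2^{-O(\lambda^2)}$, which exceeds $2^{-\lambda^3}$ for large $\nu$. This proves the claim. ∎

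### 5.4 Optimal Bases

**Theorem 3.** *Fix $s\ge5$. For every sufficiently large multiple $k$ of $s$, there is a theory of size $O(k\,4^{k/s})$ with a strong POSITIVE-UNIT-backdoor of size $k$ such that*

1. *every Horn replacement has size at least $2^{k/2}/k^{O(1)}$,*
2. *every Krom replacement has size at least $2^{2k/3}/k^{O(1)}$, and*
3. *every unit replacement has size at least $2^{k}/k^{O(1)}$.*

*The implied constants depend only on $s$.*

*Proof.* Take $T_{s,\nu}$ with $\nu^s=2^k$, and let $N$ be as in Lemma 4. If $N>\nu^s$, the bounds hold for $N$. Otherwise the program of Lemma 4 has size $\nu^{O(1)}$. Lemma 7 then shows that $N^2$, $N^{3/2}\log N$ or $N$, respectively, is at least $2^k/k^{O(1)}$. Since $|I|=O(\nu^2)$ and $s\ge5$, the bounds for $N$ carry over to $\|T'\|$. ∎

Let $\mathrm{base}(\mathcal F\to\mathcal F')$ be the infimum of all $c$ for which there is a $d$ such that every theory of size $n$ with a strong $\mathcal F$-backdoor of size $k$ has an $\mathcal F'$-replacement of size $O(c^kn^d)$.

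**Corollary 1.** *For $\mathcal F$ any of HORN, KROM, MONOTONE and POSITIVE-UNIT,*
$$\mathrm{base}(\mathcal F\to\mathrm{HORN})=\sqrt2\qquad\text{and}\qquad\mathrm{base}(\mathcal F\to\mathrm{UNIT})=2.$$
*For $\mathcal F$ either KROM or POSITIVE-UNIT,*
$$2^{2/3}\le\mathrm{base}(\mathcal F\to\mathrm{KROM})\le2^{12/13}.$$

*Proof.* A positive-unit backdoor is a backdoor for each of the four classes. The upper bounds are Theorems 1 and 2. Given $d$ and a number $c$ below the claimed lower bound, choose $s$ so large that $c\,4^{d/s}$ is still below it. Then Theorem 3 excludes size $O(c^kn^d)$. ∎

A superpolynomial lower bound for translations that preserve only extension existence would separate NP from coNP. Indeed, if these classes coincide, then extension existence lies in NP and reduces in polynomial time to its Horn case. For such translations we obtain a barrier instead, using the connection between Horn backdoors and circuits (cf. [12]).

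**Proposition 2.** *Let $c<\sqrt2$. Suppose that an algorithm, given a theory and a strong HORN-backdoor of size $k$, computes in time $c^kn^{O(1)}$ a Horn theory that has a consistent extension exactly when the input does. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Take a circuit with a set $B$ of $k$ inputs. Write its negation as a monotone circuit over the atoms $\bar\ell$. Let $\varphi$ consist of the clauses $\ell\vee\bar\ell$, definite clauses for the gates, and the negated output. Then $\varphi$ is satisfiable exactly when the given circuit is. The theory $\langle\emptyset,\{\frac{\top:\varphi}{\bot}\}\rangle$ has the Horn backdoor $B$, and it has a consistent extension exactly when $\varphi$ is unsatisfiable.

For a Horn theory of size $N$, we can guess the generating defaults in order of application and verify the guess by $O(N)$ linear-time satisfiability tests. The assumed algorithm thus puts circuit unsatisfiability in nondeterministic time $c^{2k}$ times a polynomial in the circuit size. Williams [23] showed that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ follows if unsatisfiability of polynomial-size circuits with $k$ inputs is in nondeterministic time $2^k/k^{\omega(1)}$. ∎

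## 6 Conclusion

For all four restricted target classes of [6], modular elimination of a backdoor has optimal base $\sqrt2$ with Horn output and $2$ with unit output. Horn and Krom backdoors receive the same para-NP bound in [6], but eliminating them modularly within their own classes has different exponential costs.

The exact base for Krom remains open. Our upper bound uses a construction from the study of shortcut sets, and our lower bound uses the sampling argument from the same area, so progress there may narrow the gap. It also remains open what happens when a replacement may represent one extension by many, since Lemma 3 uses the bijection in Definition 2.

## References

1. N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
2. B. Aspvall, M. F. Plass and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.* 8, 1979.
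3. C. Bessiere, G. Katsirelos, N. Narodytska and T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009.
4. T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Ann. Math. Artif. Intell.* 15, 1995.
5. P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
6. J. K. Fichte, A. Meier and I. Schindler. Strong backdoors for default logic. SAT 2016. arXiv:1602.06052.
7. J. K. Fichte and S. Szeider. Backdoors to normality for disjunctive logic programs. *ACM Trans. Comput. Log.* 17, 2015.
8. M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
9. G. Gottlob. Complexity results for nonmonotonic logics. *J. Logic Comput.* 2, 1992.
10. W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA 2003.
11. T. Janhunen. On the intertranslatability of non-monotonic logics. *Ann. Math. Artif. Intell.* 27, 1999.
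12. M. Lampis. Circuits and backdoors: five shades of the SETH. arXiv:2407.09683.
13. P. Liberatore. Bijective faithful translations among default logics. arXiv:0707.3781.
14. K. Lu, V. Vassilevska Williams, N. Wein and Z. Xu. Better lower bounds for shortcut sets and additive spanners via an improved alternation product. arXiv:2110.15809.
15. A. Pfandler, S. Rümmele and S. Szeider. Backdoors to abduction. IJCAI 2013.
16. R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.
17. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281, 1985.
18. R. Reiter. A logic for default reasoning. *Artif. Intell.* 13, 1980.
19. J. Stillman. It's not my default: the complexity of membership problems in restricted propositional default logics. AAAI 1990.
20. H. Tierno and S. Yang. Reachability diameter: beyond the square-root barrier, with polynomial hardness. arXiv:2611.05712.
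21. J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20, 1991.
22. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* 348, 2005.
23. R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM J. Comput.* 42, 2013.
24. R. Williams, C. Gomes and B. Selman. Backdoors to typical case complexity. IJCAI 2003.
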